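# Error bounds for convex inclusions on the Jacobian: monotone and nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Monotonicity and nonexpansiveness of a Sobolev mapping $u$ on an open convex subset of $\mathbb R^n$ are convex inclusions on its Jacobian. We study what follows when such an inclusion holds only approximately, in the mean. If the residual has integral $\varepsilon$, then for every $\gamma>0$ the corresponding two-point inequality holds with tolerance $\gamma$ outside a set of measure at most $c_n\varepsilon/\gamma$. This rate is optimal, and the result covers every quadratic two-point inequality that is concave in the increment of $u$. On bounded convex domains, with the residual $\varepsilon$ measured in $L^p$, we deduce a global error bound of order $\varepsilon+\varepsilon^{1/2}$ for the $W^{1,p}$ distance to the nonexpansive mappings. For bounded $u$ we also deduce a one-sided Korn inequality of order $\varepsilon^{1/2}$ for the $L^p$ distance to the monotone mappings. When domain and range have dimension at least two, the exponent $1/2$ is optimal for $p\le n-1$ in the first bound and for $p=1$ in the second, and neither bound holds with exponent one for any finite $p$.

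**Keywords** Convex inclusion · Error bounds · Monotone mapping · Nonexpansive mapping · Lipschitz truncation · Korn inequality

**Mathematics Subject Classification (2020)** 90C25 · 90C31 · 47H05 · 47H09 · 46E35

## 1 Introduction

We study error bounds for convex inclusions in which the unknown is a mapping and the constraint is placed on its Jacobian. Let $\Omega\subset\mathbb R^n$ be non-empty, open and convex, and let $Q$ be a quadratic form on $\mathbb R^n\times\mathbb R^m$. Consider the mappings $u\colon\Omega\to\mathbb R^m$ for which

$$Q(x-y,\,u(x)-u(y))\ge 0\qquad\forall\,x,y\in\Omega. \tag{1}$$

The form $Q(z,\xi)=\langle z,\xi\rangle$ gives the monotone mappings, and $Q(z,\xi)=|z|^2-|\xi|^2$ gives the nonexpansive ones. Strongly monotone, cocoercive and averaged mappings arise in the same way.

For $J\in\mathbb R^{m\times n}$, let $h(J)$ be the symmetric matrix of the form $z\mapsto Q(z,Jz)$. The infinitesimal version of (1) is

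$$h(\nabla u(x))\in\mathbb S^n_+\qquad\text{for almost all }x\in\Omega, \tag{2}$$

where $\mathbb S^n_+$ is the positive semidefinite cone. We assume throughout that

$$Q(0,\xi)\le 0\qquad\forall\,\xi\in\mathbb R^m. \tag{3}$$

This says exactly that $h$ is concave with respect to $\mathbb S^n_+$. Thus $h(J)\in\mathbb S^n_+$ is a differentiable convex inclusion in the sense of Burke and Deng [4].

Burke and Deng characterize error bounds for convex inclusions in normed spaces. Their verifiable sufficient conditions all require a finite-dimensional range. These include polyhedrality for affine mappings, as in Hoffman's theorem [12], the Slater condition, and a condition on the recession cone. The later results in [13,15] are also finite-dimensional.

For (2), everything depends on how the residual is measured. In the supremum norm, Robinson's argument [19] applies: one adds a multiple of the identity to $u$, or rescales it. In practice one often controls only a mean of the residual. This is the case when monotone or nonexpansive operators are learned by penalizing the Jacobian at sample points [2,18]. In $L^p$ with $p<\infty$ the constraint set has empty interior, and that argument is unavailable.

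Our main result, Theorem 1, is a linear estimate for this situation. For nonexpansiveness it states that every $u\in W^{1,1}_{\rm loc}(\Omega;\mathbb R^m)$ is $(1+\gamma)$-Lipschitz outside a set $E$ with

$$|E|\le\frac{c_n}{\gamma}\int_\Omega(\|\nabla u\|-1)_+\,dx. \tag{4}$$

The analogous statement holds for every $Q$ satisfying (3), with a constant depending only on $n$. On bounded domains it yields error bounds with exponent $1/2$ in every dimension, for nonexpansive mappings and, when $u$ is bounded, for monotone ones.

The closest earlier work concerns Lipschitz truncation. The lemmas of Acerbi and Fusco [1] and Zhang [21] lose a fixed factor in the Lipschitz constant, so they give estimates like (4) only for large $\gamma$. Müller [17] removed that loss for arbitrary compact convex gradient constraints, but in his construction $1/\gamma$ enters with a power that grows with $n$. Estimate (4) has the optimal power for the operator norm ball. To our knowledge it is new for vector-valued mappings, as is its counterpart for the unbounded monotonicity constraint.

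Linear error bounds are known for two-sided constraints, through Korn's inequality and geometric rigidity [3,9]. They are also known for coordinatewise monotonicity of scalar functions on a cube [8]. We show that the corresponding linear bounds are false for monotone and nonexpansive mappings.

The obvious approach to (4) is to integrate the residual along the segment from $x$ to $y$. This leads to the maximal function over all segments, which for $n\ge2$ is unbounded on every $L^p$ with $p<\infty$ [20, Chap. X]. We use instead a family of convex sets built from a mapping that satisfies a relaxed version of (1). These sets may be arbitrarily thin, but (3) gives them a Vitali covering property. They are modelled on Macbeath regions [7] and on the sections of a convex function [5]. We obtain the auxiliary mapping by truncating $u$ at a larger tolerance, and then absorb the resulting error. A scheme of this kind appears in the work of Keith and Zhong [14].

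In Sect. 2 we construct the convex sets and prove the covering property. Section 3 states and proves the main theorem, derives the error bounds, and ends with examples that limit their exponents.

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|$ for the operator norm of a matrix. Thus $\operatorname{dist}(H\mid\mathbb S^n_+)=(-\lambda_{\min}(H))_+$, where $a_+=\max\{a,0\}$. When $\Omega$ is bounded, $D$ is its diameter and $\|\cdot\|_p$ is the $L^p$ norm for the probability measure $dx/|\Omega|$.

## 2 Mappings that satisfy a quadratic inequality

In this section $P$ is a quadratic form on $\mathbb R^n\times\mathbb R^m$ with $P(0,\cdot)\le0$, and $w$ maps a set $G\subset\mathbb R^n$ into $\mathbb R^m$. Put

$$q(x,y)=P(x-y,\,w(x)-w(y)).$$

For finitely supported probability measures $\mu,\nu$ on $G$, write

$$q(\mu,\nu)=\iint q\,d\mu\,d\nu,\qquad x_\mu=\int x\,d\mu,\qquad w_\mu=\int w\,d\mu .$$

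**Lemma 1** *The following statements hold.*

1. *We have*
$$q(\mu,\nu)=\tfrac12q(\mu,\mu)+\tfrac12q(\nu,\nu)+P(x_\mu-x_\nu,\,w_\mu-w_\nu).$$
*In particular, $2q(\mu,\nu)\le q(\mu,\mu)+q(\nu,\nu)$ whenever $x_\mu=x_\nu$.*

2. *Let $e\in\mathbb R^n$, let $\ell_j>0$ be finitely many numbers with sum $\ell$, and let $\xi_j\in\mathbb R^m$. Then*
$$\sum_j\frac{P(\ell_je,\xi_j)}{\ell_j}\le\frac{P(\ell e,\sum_j\xi_j)}{\ell}.$$

3. *Suppose that $G$ is convex and $q\ge0$. If $[a_j,b_j]$ are non-overlapping, non-degenerate subsegments of $[x,y]\subset G$, then*
$$\sum_j\frac{q(a_j,b_j)}{|a_j-b_j|}\le\frac{q(x,y)}{|x-y|}.$$

*Proof* 1. Expand $P$ about the means $(x_\mu,w_\mu)$ and $(x_\nu,w_\nu)$. The mixed terms integrate to zero.

2. The $j$th term equals $\ell_jP(e,\xi_j/\ell_j)$. Since $P(e,\cdot)$ is concave, Jensen's inequality applies.

3. Complete any finite subfamily to a partition of $[x,y]$, apply Part 2, and discard the added terms, which are non-negative. □

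The next lemma is a case of Minty's extension theorem [16]. We include its short proof.

**Lemma 2** *Suppose in addition that $P(\cdot,0)\ge0$, that $q\ge0$ on $G\times G$, and that $w$ takes values in a non-empty compact convex set $W$. Then $w$ extends to a mapping from $\mathbb R^n$ into $W$ with $q\ge0$ everywhere.*

*Proof* By Zorn's lemma it suffices to add one point $x$ to $G$. By compactness of $W$ we may assume that $G$ is finite. The function

$$(\xi,\mu)\mapsto\int P(x-y,\xi-w(y))\,d\mu(y)=P(x-x_\mu,\xi-w_\mu)+\tfrac12q(\mu,\mu)$$

is concave in $\xi\in W$, affine in $\mu$, and non-negative at $\xi=w_\mu$. The minimax theorem gives one $\xi\in W$ at which it is non-negative for all $\mu$. Set $w(x)=\xi$. □

For the rest of this section, assume that $G=\Omega$ is bounded, $w$ is bounded, and $q\ge0$. For $x\in\Omega$ and $t>0$ define

$$S(x,t)=\{z\mid x\pm z\in\Omega,\ q(x+z,x-z)\le t\},$$

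$$M(x,t)=\operatorname{conv}S(x,t),\qquad B(x,t)=x+2^{-7}M(x,t).$$

Since $w$ is bounded and $P(0,\cdot)\le0$, we have $q(x+z,x-z)=O(|z|)$. Hence $M(x,t)$ is a symmetric convex neighborhood of the origin. Also $x+M(x,t)\subset\Omega$.

**Lemma 3** *These sets have the following properties.*

1. *If $s\ge1$, then $M(x,t)\subset M(x,st)\subset sM(x,t)$.*
2. *If $x'\in x+\frac14M(x,t)$, then $M(x,t)\subset32\,S(x',t)$.*
3. *If $t'\le t$ and $B(x,t)\cap B(x',t')\ne\emptyset$, then $x'+2M(x',t')\subset x+2^{12}M(x,t)$.*

*Proof* 1. The first inclusion is clear. If $z\in S(x,st)$, then $z/s\in S(x,t)$ by Part 3 of Lemma 1.

2. Write $S=S(x,t)$ and $M=M(x,t)$. For $z,z'\in S$, the uniform measures on $\{x\pm z\}$ and $\{x\pm z'\}$ have the same mean. By Part 1 of Lemma 1, the four numbers $q(x\pm z,x\pm z')$ have sum at most $2t$. Hence $q\le2t$ on $(x+S)\times(x+S)$.

Let $a\in x+\frac12M$ and $y\in x+S$. Then $a=\frac14y+\frac34a'$ with $a'\in x+M$. So $a$ is the mean of a measure $\mu$ on $x+S$ that gives mass at least $\frac14$ to $y$. Comparing $\mu$ with the point mass $\delta_a$ gives

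$$\tfrac12q(a,y)\le2q(\delta_a,\mu)\le q(\mu,\mu)\le2t .$$

Thus $q\le4t$ on all pairs from $\{a\}\cup(x+S)$.

In the same way, any $b\in x+\frac12M$ is the mean of a measure on $\{a\}\cup(x+S)$ that gives mass at least $\frac14$ to $a$. The same comparison yields $q(a,b)\le8t$.

Now let $z\in M$. Both points $x'\pm z/4$ lie in $x+\frac12M$, so $z/4\in S(x',8t)$. By Part 3 of Lemma 1, $z/32\in S(x',t)$.

3. Let $y$ be a common point. By Part 2, $M(x,t)\subset32M(y,t)$, and therefore $x\in y+\frac14M(y,t)$. Two more applications of Part 2 give

$$M(x',t')\subset32M(y,t')\subset32M(y,t)\subset2^{10}M(x,t).$$

It follows that $x'-x\in(2^{-7}+2^3)M(x,t)$, and the claim follows. □

**Lemma 4** *Let $\mathcal F$ be a family of pairs $(x,t)$ in which the numbers $t$ are integer powers of two and are bounded above. Then there is a countable subfamily $\{(x_i,t_i)\}$ with the following two properties. The sets $B_i=B(x_i,t_i)$ are disjoint, and the union of the sets $x+2M(x,t)$ over $\mathcal F$ lies in a measurable set of measure at most $2^{19n}\sum_i|B_i|$.*

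*Proof* Go through the values of $t$ in decreasing order. At each value choose a maximal family of sets $B(x,t)$ that are disjoint from each other and from those already chosen. The chosen sets have interior points, so there are countably many. Every $B(x,t)$ from $\mathcal F$ meets some $B_i$ with $t_i\ge t$. By Part 3 of Lemma 3, the sets $x_i+2^{12}M(x_i,t_i)$ cover the union. □

## 3 Error bounds for convex inclusions on the Jacobian

We return to the inclusion (2).

**Theorem 1** *For each $n$ there is a constant $c_n\ge1$ with the following property. Let $\Omega\subset\mathbb R^n$ be open and convex, let $u\in W^{1,1}_{\rm loc}(\Omega;\mathbb R^m)$, and let $\gamma>0$. In each of the cases below there is a measurable set $E\subset\Omega$ with*

$$|E|\le\frac{c_n}{\gamma}\int_\Omega r\,dx \tag{5}$$

*such that the stated inequality holds for all $x,y\in\Omega\setminus E$.*

(A) *If $Q$ satisfies (3) and $r=\operatorname{dist}(h(\nabla u)\mid\mathbb S^n_+)$, the inequality is*

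$$Q(x-y,\,u(x)-u(y))\ge-\gamma|x-y|^2. \tag{6}$$

(B) *If $r=(\|\nabla u\|-1)_+$, the inequality is*

$$|u(x)-u(y)|\le(1+\gamma)|x-y|. \tag{7}$$

*Remark 1* The rate in (5) is optimal. On a bounded domain, take $u(x)=-2\gamma x$ with the monotone form in (A), or $u(x)=(1+2\gamma)x$ in (B). Then $r=2\gamma$, and $E$ must have full measure.

*Remark 2* The concavity hypothesis (3) cannot be dropped. For $Q(z,\xi)=\xi^2-z^2$ and $u(x)=|x|$ on $(-1,1)$ we have $r=0$. Yet (6) fails for every pair $(x,-x)$ with $x\neq0$ when $\gamma<1$.

### 3.1 Proof of Theorem 1

We treat the two cases together. In case (A) put $\phi(\lambda)=\lambda$. In case (B) put $Q(z,\xi)=|z|^2-|\xi|^2$ and $\phi(\lambda)=\sqrt{1+\lambda}-1$. In both cases $r=F(\nabla u)$, where

$$F(J)=\phi\big(\operatorname{dist}(h(J)\mid\mathbb S^n_+)\big)$$

is a convex function of $J$. In both cases we also have

$$\phi(\kappa\lambda)\ge\kappa\,\phi(\lambda)\quad(0<\kappa\le1),\qquad\phi(K\lambda)\ge\sqrt K\,\phi(\lambda)\quad(K\ge1). \tag{8}$$

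We may assume that $Q(\cdot,0)\ge0$. This already holds in case (B). In case (A), write $Q(z,0)=\langle Hz,z\rangle$, replace $u$ by $(u,Hx)$, and replace $Q$ by the form $Q(z,\xi)+\langle z,\zeta-Hz\rangle$ in the variables $(z,(\xi,\zeta))$. This preserves (3) and changes neither $r$ nor (6).

Suppose for now that $\Omega$ is bounded and that $u$ is continuously differentiable with bounded gradient. Put

$$q_0(x,y)=Q(x-y,\,u(x)-u(y)).$$

Call a pair $(x,y)$ *$\lambda$-bad* if $q_0(x,y)<-\lambda|x-y|^2$. A *$\lambda$-cover* is a measurable subset of $\Omega$ that contains at least one point of every $\lambda$-bad pair. Let $\beta(\lambda)$ be the infimum of the measures of all $\lambda$-covers.

If $\bar J$ is the mean of $\nabla u$ along $[x,y]$, then $u(x)-u(y)=\bar J(x-y)$. So Jensen's inequality gives

$$(x,y)\text{ is $\lambda$-bad}\quad\Longrightarrow\quad\int_0^1r((1-s)x+sy)\,ds\ge F(\bar J)>\phi(\lambda). \tag{9}$$

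The essential feature of the next estimate is that $C_1$ does not depend on $K$.

**Proposition 1** *Let $\Omega$ be bounded, let $u$ be continuously differentiable with bounded gradient, and put $C_1=1+2^{27n+3}$. For each $K\ge1$ there is a constant $C_2$, depending only on $n$ and $K$, such that*

$$\beta(\lambda)\le C_1\,\beta(K\lambda)+\frac{C_2}{\phi(\lambda)}\int_\Omega r\,dx\qquad\forall\,\lambda>0. \tag{10}$$

*Proof* Let $E$ be a $K\lambda$-cover and put $G=\Omega\setminus E$. Apply Lemma 2 with the form $Q+K\lambda|z|^2$ to extend $u|_G$ to a bounded mapping $w$ on $\Omega$. Let $q$, $S$, $M$ and $B$ be the objects of Sect. 2 for this $w$ and the larger form $P=Q+2K\lambda|z|^2$. Then

$$q(x,y)\ge K\lambda|x-y|^2\ \text{ on }\Omega\times\Omega,\qquad q(x,y)=q_0(x,y)+2K\lambda|x-y|^2\ \text{ on }G\times G. \tag{11}$$

The first relation implies

$$4K\lambda|z|^2\le t\qquad\forall\,z\in M(a,t). \tag{12}$$

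Set

$$\kappa=2^{-30},\qquad\eta=\kappa/K,\qquad A=(2^{16}/\eta)^n .$$

Call $(a,t)$ *heavy* if the set $B=B(a,t)$ satisfies

$$|E\cap B|\ge2^{-8n-3}|B|\qquad\text{or}\qquad\int_Br\,dx\ge\frac{\phi(\kappa\lambda)}{72A}\,|B|. \tag{13}$$

Let $\mathcal F$ be the family of heavy pairs $(a,t)$ for which $t$ is an integer power of two and $t\le2^{16}K\lambda D^2$.

We claim that every $\lambda$-bad pair in $G\times G$ has a point in $a+2M(a,t)$ for some $(a,t)\in\mathcal F$. Granting this, Lemma 4 and (13) give

$$\beta(\lambda)\le|E|+2^{19n}\sum_i|B_i|\le|E|+2^{19n}\Big(2^{8n+3}|E|+\frac{72A}{\phi(\kappa\lambda)}\int_\Omega r\,dx\Big).$$

Taking the infimum over $E$ and using (8), we obtain (10) with $C_2=72\cdot2^{19n}A/\kappa$.

To prove the claim, let $(x,y)\in G\times G$ be $\lambda$-bad. Write $y=x+\ell e$ with $\ell>0$ and $|e|=1$. By (11),

$$q(x,y)\le2K\lambda\ell^2. \tag{14}$$

*Step 1: a chain of sets along the segment.* Let $\sigma=2^{-10}$. For $j\in\mathbb Z$ put

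$$s_j=\frac{\ell}{1+\exp(-\sigma j)},\qquad a_j=x+s_je,\qquad d_j=\min\{s_j,\ell-s_j\},\qquad\ell_j=s_{j+1}-s_j .$$

The derivative of $s(\tau)=\ell/(1+\exp(-\tau))$ lies between $\frac12\min\{s,\ell-s\}$ and $\min\{s,\ell-s\}$. Hence

$$\tfrac12\le d_{j+1}/d_j\le2,\qquad\tfrac14\sigma d_i\le\ell_j\le2\sigma d_i\quad(i=j,\,j+1). \tag{15}$$

Let $I_j$ be the segment with endpoints $a_j\pm\frac12d_je$, and put

$$\tau_j=q\big(a_j+\tfrac12d_je,\ a_j-\tfrac12d_je\big)/d_j>0 .$$

If $x+se\in I_j$, then $\log(s/(\ell-s))$ is within $\log3$ of $\sigma j$. So $I_i$ and $I_j$ are disjoint when $|i-j|\ge2^{12}$. Apply Part 3 of Lemma 1 to each residue class of indices modulo $2^{12}$. With (14) this gives $\sum_j\tau_j\le2^{13}K\lambda\ell$.

Let $t_j$ be the least integer power of two that is at least $d_j\sum_i2^{-|i-j|}\tau_i$. Write $M_j=M(a_j,t_j)$ and $B_j=B(a_j,t_j)$. Then

$$\tfrac12d_je\in M_j,\qquad\tfrac14\le t_{j+1}/t_j\le4,\qquad\sum_j\frac{t_j}{d_j}\le6\sum_j\tau_j\le2^{16}K\lambda\ell. \tag{16}$$

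In particular $t_j\le2^{16}K\lambda D^2$, and $a_j+2M_j$ contains $x$ or $y$. The claim therefore holds if some $(a_j,t_j)$ is heavy. We suppose that none is and derive a contradiction.

By (15) and (16), $a_{j+1}-a_j\in2^{-8}(M_j\cap M_{j+1})$. Parts 1 and 2 of Lemma 3 then give $M_{j+1}\subset2^7M_j$ and $M_j\subset2^7M_{j+1}$. Put $Z_j=2^{-15}M_j$. These inclusions, and Part 2 of Lemma 3 with $x'=x$, show that

$$Z_j\subset S(a_j,t_j),\qquad(a_j+Z_j)\cup(a_{j+1}+Z_{j+1})\subset B_j, \tag{17}$$

$$|Z_j|=2^{-8n}|B_j|,\qquad|Z_{j+1}|\ge2^{-15n}|B_j|. \tag{18}$$

*Step 2: choosing points in the chain.* Let $z$ and $z'$ be independent and uniformly distributed in $Z_j$ and $Z_{j+1}$. Consider the two *radial pairs*

$$(a_j+\eta z,\ a_j+z),\qquad(a_j-\eta z,\ a_j-z),$$

and the four *cross pairs* $(a_j\pm\eta z,\ a_{j+1}\pm\eta z')$.

Let $(X,Y)$ be any of these six pairs and let $s\in[0,1]$. By (17), the point $(1-s)X+sY$ lies in $B_j$. In its expression, $z$ or $z'$ has a coefficient of modulus at least $\eta/2$. By (18), its density is therefore at most $A/|B_j|$. Since $(a_j,t_j)$ is not heavy, (9) and Markov's inequality show that $(X,Y)$ is $\kappa\lambda$-bad with probability at most $1/72$.

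Call $z\in Z_j$ *admissible* if it has the following three properties:

- both points $a_j\pm z$ lie in $G$;
- neither radial pair is $\kappa\lambda$-bad;
- for at least three quarters of all $z'\in Z_{j+1}$, no cross pair is $\kappa\lambda$-bad.

By (18) and the failure of (13), the first property fails with probability at most $1/4$. The second fails with probability at most $2/72$. By Markov's inequality, the third fails with probability at most $16/72$. So at least half of $Z_j$ is admissible.

Given $N$, we can therefore choose admissible vectors $z_j\in Z_j$ successively for $j=-N,\dots,N$, so that no cross pair formed from consecutive choices is $\kappa\lambda$-bad. By (12), every radial or cross pair $(b,b')$ belonging to the index $j$ then satisfies

$$q_0(b,b')\ge-\kappa\lambda|b-b'|^2\ge-\eta t_j. \tag{19}$$

*Step 3: an upper bound across the segment.* Since $a_j\pm z_j\in G$, relations (11) and (17) give $q_0(a_j+z_j,a_j-z_j)\le t_j$. Apply Part 2 of Lemma 1 to $Q$ and the increments of $u$ between the four collinear points $a_j-z_j$, $a_j-\eta z_j$, $a_j+\eta z_j$, $a_j+z_j$. Together with (19), this yields

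$$\frac{q_0(a_j+\eta z_j,\,a_j-\eta z_j)}{2\eta}\le\frac{t_j}{2}+\frac{2\eta t_j}{1-\eta}\le t_j .$$

Let $\mu_j$ be the uniform measure on $\{a_j\pm\eta z_j\}$. The last inequality says that

$$q_0(\mu_j,\mu_j)\le\eta t_j. \tag{20}$$

*Step 4: a lower bound along the segment.* Let $\bar u_j=\int u\,d\mu_j$. The mean of $\mu_j$ is $a_j$. Apply Part 1 of Lemma 1 to $Q$ and $u$, and use (16), (19) and (20). For $-N\le j<N$ we get

$$Q(\ell_je,\,\bar u_{j+1}-\bar u_j)=q_0(\mu_j,\mu_{j+1})-\tfrac12q_0(\mu_j,\mu_j)-\tfrac12q_0(\mu_{j+1},\mu_{j+1})\ge-4\eta t_j .$$

Part 2 of Lemma 1, with (15) and (16), now gives

$$\frac{Q(a_N-a_{-N},\,\bar u_N-\bar u_{-N})}{|a_N-a_{-N}|}\ge-4\eta\sum_j\frac{t_j}{\ell_j}\ge-\frac{16\eta}{\sigma}\,2^{16}K\lambda\ell=-\lambda\ell .$$

Let $N\to\infty$. By (16) we have $t_{\pm N}\to0$, so $z_{\pm N}\to0$ by (12). Since $u$ is continuous, $\bar u_{-N}\to u(x)$ and $\bar u_N\to u(y)$. Hence $q_0(x,y)\ge-\lambda\ell^2$, which contradicts the choice of $(x,y)$. □

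*Proof of Theorem 1* First let $u$ and $\Omega$ be as in Proposition 1. Then $\beta\le|\Omega|$, and $\beta(\lambda)=0$ for large $\lambda$. So $b=\sup_{\lambda>0}\phi(\lambda)\beta(\lambda)$ is finite. Take $K=4C_1^2$. By (8) and (10),

$$b\le\tfrac12b+C_2\int_\Omega r\,dx .$$

Thus $b\le c_n\int_\Omega r\,dx$ with $c_n=2C_2$.

For general $u$ and $\Omega$ we may assume that $r$ is integrable. Fix $\lambda$ with $\phi(\lambda)=\gamma$. Then (6), or (7), says exactly that the pair $(x,y)$ is not $\lambda$-bad.

Exhaust $\Omega$ by increasing open convex sets $\Omega_k$ with compact closure in $\Omega$. Let $u_k$ be a mollification of $u$ on $\Omega_k$, with radii tending to zero. Since $F$ is convex, $\int_{\Omega_k}F(\nabla u_k)\,dx\le\int_\Omega r\,dx$. Hence $u_k$ has a $\lambda$-cover $E_k$ with

$$|E_k|\le\frac{c_n}{\gamma}\int_\Omega r\,dx+\frac1k .$$

Along a subsequence, $1_{E_k}$ converges weak* in $L^\infty(\Omega)$ to a function $\theta$ with values in $[0,1]$. Let $E$ consist of the points where $\theta=1$ and the points that are not Lebesgue points of both $\theta$ and $u$. Then $|E|\le\int\theta\,dx\le\liminf|E_k|$, so (5) holds.

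Let $x\notin E$ and $\delta>0$, and put $\alpha=(1-\theta(x))/2$. On some ball about $x$ of radius less than $\delta$, the mean of $\theta$ is less than $1-\alpha$ and the mean of $|u-u(x)|$ is less than $\alpha\delta$. For all large $k$ the same is true of $1_{E_k}$ and $|u_k-u(x)|$. The ball then contains a point $x_k\notin E_k$ with $|u_k(x_k)-u(x)|<\delta$.

Choose $y_k$ in the same way for a second point $y\notin E$. The pair $(x_k,y_k)$ is not $\lambda$-bad for $u_k$. Letting $\delta\to0$ gives the required inequality for $(x,y)$. □

### 3.2 Global error bounds

The part of the residual below $\gamma/2$ plays no role in Theorem 1. Indeed, (5) may be replaced by

$$|E|\le\frac{2c_n}{\gamma}\int_\Omega(r-\gamma/2)_+\,dx. \tag{21}$$

In case (A), apply the theorem to $Q+\frac\gamma2|z|^2$ with tolerance $\gamma/2$. In case (B), apply it to $u/(1+\gamma/2)$ with tolerance $\gamma/(2+\gamma)$.

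Our first consequence bounds the violation of (1) linearly by the violation of (2). It is a one-sided counterpart of the pointwise inequality for Sobolev functions in [10].

**Corollary 1** *In either case of Theorem 1, let $1<p<\infty$ and $r\in L^p(\Omega)$. Then there is a measurable $g\colon\Omega\to[0,\infty]$ such that (6), respectively (7), holds for all distinct $x,y\in\Omega$ with $\gamma=\max\{g(x),g(y)\}$, and*

$$\int_\Omega g^p\,dx\le c_{n,p}\int_\Omega r^p\,dx ,$$

*where $c_{n,p}$ depends only on $n$ and $p$.*

*Proof* For $k\in\mathbb Z$, let $E_k$ be the set in (21) for $\gamma=2^k$. Put $g=\sup_k2^{k+1}1_{E_k}$. If $\max\{g(x),g(y)\}\le2^k$, then neither point lies in $E_k$. This gives the two-point inequality. Moreover,

$$\int_\Omega g^p\,dx\le\sum_k2^{(k+1)p}|E_k|\le2^{p+1}c_n\int_\Omega r\sum_{2^k<2r}2^{k(p-1)}\,dx\le c_{n,p}\int_\Omega r^p\,dx.\qquad\square$$

We now turn to the distance from $u$ to the solution set.

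**Theorem 2** *Let $\Omega$ be bounded, open and convex, let $1\le p<\infty$, and let $u\in W^{1,p}(\Omega;\mathbb R^m)$.*

1. *With $\varepsilon=\big\|(\|\nabla u\|-1)_+\big\|_p$, we have*
$$\inf_{v\ \rm nonexpansive}\|\nabla u-\nabla v\|_p\le\varepsilon+4\sqrt{c_n\varepsilon}. \tag{22}$$

2. *Suppose that $m=n$ and $u$ is bounded. With $\varepsilon=\big\|\operatorname{dist}\big(\tfrac12(\nabla u+\nabla u^T)\mid\mathbb S^n_+\big)\big\|_p$, we have*
$$\inf_{v\ \rm monotone}\|u-v\|_p\le4\sqrt{c_nD\,\|u\|_\infty\,\varepsilon}. \tag{23}$$

*Remark 3* Give $W^{1,p}$ the equivalent norm $|\int_\Omega u\,dx|+\|\nabla u\|_p$. The left side of (22) is then the distance from $u$ to the solution set of (2). So (22) is a global Hölder error bound in the setting of [4].

*Proof* Let $\gamma>0$ and take $E$ from (21). Since $(s-1)_+\le s^p$ for $s\ge0$, we have $\|1_E\|_p\le2c_n\varepsilon/\gamma$.

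1. By Lemma 2, the restriction of $u$ to $\Omega\setminus E$ has a $(1+\gamma)$-Lipschitz extension $w$. The mapping $v=w/(1+\gamma)$ is nonexpansive. Almost everywhere outside $E$ we have $\nabla u=\nabla w=(1+\gamma)\nabla v$. Hence $\|\nabla u-\nabla v\|\le\gamma+r+2\cdot1_E$ almost everywhere, and

$$\|\nabla u-\nabla v\|_p\le\gamma+\varepsilon+4c_n\varepsilon/\gamma .$$

Take the infimum over $\gamma$.

2. We may assume that $0\in\Omega$ and that $|u|\le R=\|u\|_\infty$ everywhere. The mapping $u+\gamma x$ is monotone on $\Omega\setminus E$. By Lemma 2 it has a monotone extension $v$ with $|v|\le R+\gamma D$. This $v$ is measurable, since monotone mappings are continuous almost everywhere. We have $|u-v|\le\gamma D+2R\,1_E$, so

$$\|u-v\|_p\le\gamma D+4c_nR\varepsilon/\gamma .$$

Again take the infimum over $\gamma$. □

### 3.3 Limits on the exponent

Both matrix inclusions in Theorem 2 satisfy the Slater condition. The second also satisfies the recession condition of [4, Theorem 5]. Nevertheless, neither estimate can be made linear when $n,m\ge2$.

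**Theorem 3** *Let $n,m\ge2$ and $1\le p<\infty$, and let $\Omega$ be any non-empty bounded open convex set. Let $\varepsilon$ be as in the corresponding part of Theorem 2.*

1. *There is a nonexpansive mapping $u_0$ with the following property. If the left side of (22) is at most $C\varepsilon^\theta$ on a $W^{1,p}$ neighborhood of $u_0$, then*
$$\theta\le\max\Big\{\frac12,\ \frac{p}{p+n-1}\Big\}.$$

2. *If $m=n$ and the left side of (23) is at most $C\varepsilon^\theta$ whenever $\|u\|_\infty\le1$, then $\theta\le p/(p+1)$.*

*In particular, the exponent $1/2$ is optimal in (22) for $p\le n-1$, and in (23) for $p=1$.*

*Proof* In this proof $c$ and $C$ denote positive constants that do not depend on the small parameter $\delta$.

**1.** Put $k=n-1$ and write $x=(s,y)\in\mathbb R\times\mathbb R^k$. We may assume that $\Omega$ contains $I\times U$, where $I$ is an open interval and $U$ is an open cube centered at the origin. Identify a plane in $\mathbb R^m$ with $\mathbb C$, and let $u_0=\exp(is)$. For a closed set $Z\subset\mathbb R^k$ define

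$$\rho(y)=(\delta-\operatorname{dist}(y\mid Z))_+,\qquad u(s,y)=(1+\rho(y))\exp(is).$$

The derivative of $u$ in $s$ is orthogonal to its derivatives in $y$. Hence $\|\nabla u\|=\max\{1+\rho,|\nabla\rho|\}=1+\rho$, and the residual is $\rho$.

Fix a non-negative $\chi\in C_c^\infty(I)$ with integral one. For a nonexpansive $v$, put

$$\psi(y)=\int_I\chi(s)\,\langle\partial_s(u-v)(s,y),\,i\exp(is)\rangle\,ds .$$

Then $\psi\ge\rho$ on $U$. Integrating by parts in $s$ before differentiating in $y$ shows that

$$\|\psi\|_{W^{1,p}(U)}\le C\|\nabla u-\nabla v\|_p .$$

Suppose that $p\ge k$, and take $Z=\{0\}$. Then $\varepsilon\le C\delta^{1+k/p}$. For every finite $a\ge1$, the Sobolev embedding gives

$$\|\psi\|_{W^{1,p}(U)}\ge c_a\|\rho\|_{L^a(U)}\ge c_a'\,\delta^{1+k/a}.$$

Letting $\delta\to0$ and then $a\to\infty$ gives $\theta\le p/(p+k)$.

Suppose that $p<k$. Take $Z=L\mathbb Z^k$ with $L=\delta^{1-p/k}$, the critical spacing familiar from perforated domains [6]. Then $\varepsilon\le C\delta(\delta/L)^{k/p}=C\delta^2$.

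Let $T\subset U$ be a cube of side $L$ centered at a point of $Z$, and let $\psi_T$ be the mean of $\psi$ on $T$. If $\psi_T\ge\delta/4$, then $\int_T|\psi|^p\ge c\delta^pL^k$. Otherwise $\psi-\psi_T\ge\delta/4$ on a ball of radius $\delta/2$, and the Sobolev–Poincaré inequality gives

$$\int_T|\nabla\psi|^p\ge c\,\delta^p\delta^{k-p}=c\,\delta^pL^k .$$

Summing over these cubes gives $\|\psi\|_{W^{1,p}(U)}\ge c\delta$. Hence $\theta\le1/2$.

In both cases $u\to u_0$ in $W^{1,p}$ as $\delta\to0$, so the examples do lie in the given neighborhood.

**2.** The example is suggested by the hinging of a masonry arch [11]. After a translation and a dilation we may assume that $[-1,1]^n\subset\Omega$. Write $x=(s,y,x')\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$.

Let $\Theta$ be a smooth convex function of $s$ such that $\Theta''$ has integral one and is supported in $[-\frac14,\frac14]$. By subtracting a constant, arrange that $\Theta\le-1$ on $\Omega$. Put

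$$\omega(y)=\min\{1,(1+y/\delta)_+\},\qquad u=\omega(y)\,\big(\Theta'(s)(y-\delta),\ -\Theta(s),\ 0,\dots,0\big).$$

These mappings are Lipschitz, and they are bounded uniformly in $\delta$. The symmetric part $H$ of $\nabla u$ vanishes outside its leading $2\times2$ block, in which

$$H_{11}=\omega\,\Theta''\cdot(y-\delta),\qquad H_{12}=\tfrac12\,\omega'\,\Theta'\cdot(y-\delta),\qquad H_{22}=-\omega'\,\Theta .$$

Thus $H\in\mathbb S^n_+$ for $|y|>\delta$, and $\lambda_{\min}(H)\ge-C\delta$ for $0<y<\delta$. The latter bound also holds for $-\delta<y<0$, because there $H_{11}\ge-C\delta$, $|H_{12}|\le C$ and $H_{22}\ge1/\delta$. Consequently,

$$\varepsilon\le C\delta^{1+1/p}. \tag{24}$$

We now construct a positive semidefinite test field. Choose $\chi\in C_c^\infty(-\frac12,\frac12)$ with values in $[0,1]$ and equal to one on $[-\frac14,\frac14]$. Choose a non-negative $\psi\in C_c^\infty(0,1)$ with integral one. Put

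$$g(s)=(\delta/2)^{\chi(s)},\qquad\zeta=y/g,\qquad a=\psi(\zeta)/g,\qquad\tau=(1,\zeta g',0,\dots,0)^T .$$

Direct differentiation gives $\operatorname{div}(a\tau)=0$ and $\langle\tau,\nabla\zeta\rangle=0$. Therefore

$$\operatorname{div}(a\tau\tau^T)=\big(0,\ \zeta\psi(\zeta)\,g''/g,\ 0,\dots,0\big)^T ,$$

which is bounded by $C\log^2\delta$.

Let $W=b_1(s)\,b_2(x')\,a\tau\tau^T$. Here $b_1\in C_c^\infty(-1,1)$ is non-negative and equals one on $[-\frac12,\frac12]$, while $b_2\in C_c^\infty((-1,1)^{n-2})$ is non-negative with integral one. The factor $b_2$ is omitted when $n=2$. The field $W$ is smooth, positive semidefinite and compactly supported in $\Omega\cap\{y>0\}$. Since $g$ is locally equal to one wherever $b_1'\ne0$, we still have $|\operatorname{div}W|\le C\log^2\delta$.

On the support of $\Theta''$ we have $g=\delta/2$, so there $W$ vanishes unless $y\le\delta/2$. Since $\int a\,dy=1$,

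$$\int_\Omega\langle\operatorname{div}W,u\rangle\,dx=-\int_\Omega W_{11}\,\Theta''\cdot(y-\delta)\,dx\ge\delta/2 .$$

A monotone $v$ is locally bounded, and its mollifications are monotone. Hence $\int_\Omega\langle\operatorname{div}W,v\rangle\,dx\le0$. It follows that

$$\|u-v\|_p\ge\|u-v\|_1\ge c\,\delta/\log^2\delta .$$

Divide $u$ by a fixed constant so that $\|u\|_\infty\le1$. Comparison with (24) then gives $\theta\le p/(p+1)$. □

We have not determined the optimal exponent in (22) for $p>n-1$, or in (23) for $p>1$. Theorems 2 and 3 place it between $1/2$ and the stated upper limits. The proof of Theorem 1 gives $c_n=2^{O(n^2)}$, and we do not know whether the constant must grow with $n$.

## References

1. Acerbi, E., Fusco, N.: An approximation lemma for $W^{1,p}$ functions. In: Ball, J.M. (ed.) Material Instabilities in Continuum Mechanics, pp. 1–5. Oxford University Press, New York (1988)
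2. Belkouchi, Y., Pesquet, J.-C., Repetti, A., Talbot, H.: Learning truly monotone operators with applications to nonlinear inverse problems. arXiv:2404.00390 (2024)
3. Borken, M.: A characterization of submanifolds of $\mathbb R^{m\times n}$ satisfying optimal rigidity estimates. arXiv:2609.13218 (2026)
4. Burke, J.V., Deng, S.: Weak sharp minima revisited, Part III: error bounds for differentiable convex inclusions. Math. Program. Ser. B **116**, 37–56 (2009)
5. Caffarelli, L.A., Gutiérrez, C.E.: Real analysis related to the Monge–Ampère equation. Trans. Amer. Math. Soc. **348**, 1075–1092 (1996)
6. Cioranescu, D., Murat, F.: A strange term coming from nowhere. In: Cherkaev, A., Kohn, R. (eds.) Topics in the Mathematical Modelling of Composite Materials, pp. 45–93. Birkhäuser, Boston (1997)
7. Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika **17**, 1–20 (1970)
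8. Ferreira Pinto Jr., R.: Directed isoperimetry and monotonicity testing: a dynamical approach. arXiv:2404.17882 (2024)
9. Friesecke, G., James, R.D., Müller, S.: A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. Comm. Pure Appl. Math. **55**, 1461–1506 (2002)
10. Hajłasz, P.: Sobolev spaces on an arbitrary metric space. Potential Anal. **5**, 403–415 (1996)
11. Heyman, J.: The stone skeleton. Int. J. Solids Struct. **2**, 249–279 (1966)
12. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Stand. **49**, 263–265 (1952)
13. Huy, N.Q., Hung, N.H., Tuyen, N.V., Tuan, H.N.: Error bounds for a class of cone-convex inclusion problems. arXiv:2502.04716 (2025)
14. Keith, S., Zhong, X.: The Poincaré inequality is an open ended condition. Ann. of Math. **167**, 575–599 (2008)
15. Lourenço, B.F.: Amenable cones: error bounds without constraint qualifications. Math. Program. **186**, 1–48 (2021)
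16. Minty, G.J.: On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions. Bull. Amer. Math. Soc. **76**, 334–339 (1970)
17. Müller, S.: A sharp version of Zhang's theorem on truncating sequences of gradients. Trans. Amer. Math. Soc. **351**, 4585–4597 (1999)
18. Pesquet, J.-C., Repetti, A., Terris, M., Wiaux, Y.: Learning maximally monotone operators for image recovery. SIAM J. Imaging Sci. **14**, 1206–1237 (2021)
19. Robinson, S.M.: An application of error bounds for convex programming in a linear space. SIAM J. Control **13**, 271–273 (1975)
20. Stein, E.M.: Harmonic Analysis. Princeton University Press, Princeton (1993)
21. Zhang, K.: A construction of quasiconvex functions with linear growth at infinity. Ann. Scuola Norm. Sup. Pisa Cl. Sci. **19**, 313–326 (1992)
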